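# On Additive Dimension Costs in Zeroth-Order Nonconvex Optimization with Low-Dimensional Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a zeroth-order method pay for directional information once, rather than at every step? For general sample functions it cannot: Xia and Yuan proved that $\Omega(d\epsilon^{-4})$ values are needed even when samples may be reused. We show that it can when each sample depends on only $k$ unknown directions of its own, as in generalized linear models. For fixed $k$ and merely Lipschitz samples, we simulate $N$ adaptive stochastic gradient calls with $\widetilde O(N)$ function values and root-mean-square bias $\widetilde O(\sqrt{d/N})$. Goldstein stationarity then costs $\widetilde O(d\epsilon^{-2}+\delta^{-1}\epsilon^{-3})$ queries, in place of $O(d\delta^{-1}\epsilon^{-3})$. A smooth population objective costs $\widetilde O(\epsilon^{-4})$ queries, the rate of stochastic gradient descent, with no dependence on $d$. We also prove lower bounds showing that this smooth rate is optimal up to logarithms when $d\ge\epsilon^{-2}$.

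## 1 Introduction

A stochastic gradient consists of $d$ numbers, and a function value is one number. The known rates for stationarity reflect this ratio. Stochastic first-order methods need $\Theta(\epsilon^{-4})$ gradients for smooth objectives [ACD+23] and $\Theta(\delta^{-1}\epsilon^{-3})$ for Goldstein stationarity [CMO23]. Their zeroth-order counterparts use $d$ times as many values [GL13, KS24].

An algorithm that keeps its samples might hope to avoid this factor by learning their important directions once. Zhang et al. [ZWZ+26] ruled this out on Euclidean balls, and Xia and Yuan [XY26] ruled it out on all of $\mathbb R^d$. In both constructions, a single sample function carries new directions for every stage of the optimization.

Many losses have no room for so many directions. A generalized linear loss $\phi_\xi(\langle a_\xi,x\rangle)$ depends on one direction. The loss of a width-$k$ network on one input, as a function of the first-layer weights, depends on $k$. These directions change from sample to sample, so the population objective can depend on all of $\mathbb R^d$. We ask whether dimension and accuracy still multiply when *each sample* is low-dimensional.

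**Existing ways to reduce the dimension cost.** Most earlier work places its structure on the population objective. One approach assumes a single low-dimensional subspace, which is learned or replaced by a random embedding [WHZ+16, CLMO24]. Another assumes a small Hessian trace [MGN+23, YYFL23, PTJ26]. The trace is small if every sample is both smooth and low-dimensional. In the model of [XY26], however, only the mean is smooth, and one-dimensional samples can produce a trace of order $\min\{d,\epsilon^{-2}\}$ (Section 5.1).

Derivative-free methods for partially separable functions do exploit individual components, but they are told which variables each component uses [PT22]. The unknown subspace of a single function can be recovered from point queries under regularity assumptions [FSV12]. Random embeddings have been used for private stationarity of smooth generalized linear models [ABG+23].

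**From one sample to the population.** Learning a sample's subspace costs about $kd$ values, so it pays only if that sample is used many times. The iterates then depend on the retained samples, and the resulting gradients can be badly biased. The general uniform convergence bound removes this bias with $\widetilde O(d\epsilon^{-2})$ samples, but learning all their subspaces costs $\widetilde O(kd^2\epsilon^{-2})$. Even after a reduction to dimension $\epsilon^{-2}$, both this method and the usual two-point bound give $\epsilon^{-6}$. There is a second difficulty: a nonsmooth sample can conceal some of its directions until late in the run.

**Additive bounds.** We avoid these costs by learning few samples in many directions and many samples in few directions. For fixed $k$, the resulting complexity for an $H$-smooth mean is

$$
\widetilde O\left(\min\Big\{d,\frac{L_0^2}{\epsilon^2}\Big\}\frac{L_0^2}{\epsilon^2}+\frac{\Delta HL_0^2}{\epsilon^4}\right).
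$$

The first term is at most the cost of estimating one population gradient from values. The second is the first-order rate. We give a lower bound for each term; the one for the second term requires $k$ to be at least polylogarithmic.

**Organization.** Section 2 states the results. Section 3 constructs the gradient simulator, and Section 4 applies it to both notions of stationarity. Section 5 proves the lower bounds. The appendices contain the external tools and two deferred proofs.

## 2 Oracle Model and Main Results

We use the model of [XY26]. The objective is the uniform average $f=\mathbb E_\xi f_\xi$ of a finite family of functions on $\mathbb R^d$, with

$$
f(0)-\inf f\le\Delta,\qquad \mathbb E_\xi\operatorname{Lip}(f_\xi)^2\le L_0^2. \tag{1}
$$

One query returns the exact value $f_\xi(x)$ at a label and point chosen by the algorithm. Labels may be reused, and neither queries nor outputs are confined. The size of the family is arbitrary.

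A function is *$k$-dimensional* if it depends on $x$ only through the orthogonal projection of $x$ onto some subspace of dimension at most $k$. We assume that every $f_\xi$ is $k$-dimensional, with subspace $V_\xi$. The algorithm knows $k$ and the other numerical parameters. It does not know the subspaces.

The smooth problem assumes $\operatorname{Lip}(\nabla f)\le H$ and asks for $\|\nabla f(\widehat x)\|\le\epsilon$. The Goldstein problem assumes no smoothness and asks for $g_\delta(\widehat x)\le\epsilon$. Here $g_\delta(x)$ is the distance from zero to the convex hull of the Clarke subgradients of $f$ on the ball $B(x,\delta)$. Let $\mathcal C_k$ and $\mathcal C_k^G$ be the least query budgets that solve these problems with probability at least $2/3$ on every admissible family.

**Notation.** The constants $c,C>0$ are universal, matrix norms are operator norms, and $\widetilde O$ hides logarithms. For standard Gaussian $Z$, write $\psi^\rho(x)=\mathbb E\psi(x+\rho Z)$. Set

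$$
\sigma=\frac{L_0}{\epsilon},\qquad T=\frac{\Delta H}{\epsilon^2},\qquad T_G=\frac{\Delta}{\delta\epsilon},\qquad d_*=\min\{d,k\sigma^2\}.
$$

We assume $1\le k\le d$ and $\sigma,T,T_G\ge1$. In this notation, the basic lower bound of [XY26] for general samples is $\Omega(dT\sigma^2)$, valid for $C\le T\le\sigma^2$ and $d\ge CT\log(2+T\sigma^2)$.

**Theorem 2.1 (Smooth stationarity).**
$$
\mathcal C_k\le C\,k\sigma^2\,(kd_*+T)\,\log^{10}(2+k\sigma T).
$$

**Theorem 2.2 (Goldstein stationarity).**
$$
\mathcal C_k^G\le C\,k\sigma^2\,(kd+T_G)\,\log^{10}(2+d\sigma T_G).
$$

Both algorithms use polynomially many arithmetic operations. They rest on one simulation result, which does not depend on the first-order method being run.

**Theorem 2.3 (Gradient simulation).** *Let $N\ge2$, $R\ge\rho>0$, and $\Lambda=\log(2+dNR/\rho)$. There is a simulator that uses value queries to answer $N$ successive requests $x_t\in B(0,R)$ with vectors $\widehat g_t$.*

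*For each family of $k$-dimensional samples satisfying the moment bound in (1), the simulator has a reference version, which may depend on the family. Against any adaptive randomized rule for choosing requests, the two runs can be coupled to coincide with probability at least $0.99$. The reference run makes at most $C\Lambda^3kN$ queries in expectation and satisfies*

$$
\mathbb E_t\|\widehat g_t\|^2\le \mathsf V^2:=C\Lambda^3L_0^2,
$$

$$
\frac1N\sum_{t=1}^N\mathbb E\big\|\mathbb E_t\widehat g_t-\nabla f^\rho(x_t)\big\|^2\le\mathsf B^2:=C\Lambda^7\,\frac{kdL_0^2}{N}.
$$

*Here $\mathbb E_t$ conditions on the entire run through the choice of $x_t$.*

**Theorem 2.4 (Lower bounds).** *Suppose $\sigma,T\ge C$.*

*(a) For every $k$, we have $\mathcal C_k\ge c\,d_*\sigma^2$.*

*(b) If $k\ge C\log^2(\sigma T)$ and $\sigma\ge C\log^2T$, then $\mathcal C_k\ge c\,kT\sigma^2$.*

*Both statements hold for $\mathcal C_k^G$ with $T_G$ in place of $T$.*

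Combining Theorems 2.1 and 2.4 gives two sharp regimes.

**Corollary 2.5.** *For every fixed $k$, if $L_0=\Delta=H=1$ and $d\ge\epsilon^{-2}$, then $\mathcal C_k=\widetilde\Theta(\epsilon^{-4})$. For general parameters satisfying the hypotheses of Theorem 2.4(b), with $k$ polylogarithmic in $\sigma T$,*
$$
\mathcal C_k=\widetilde\Theta\big(\sigma^2(\min\{d,\sigma^2\}+T)\big).
$$

### 2.1 Comparison of the bounds

| Work | Samples | Smooth | Goldstein |
|---|---|---|---|
| [GL13], [KS24] | General | $O(d\epsilon^{-4})$ | $O(d\delta^{-1}\epsilon^{-3})$ |
| [XY26] | General | $\Omega(d\epsilon^{-4})$ | $\Omega(d\delta^{-1}\epsilon^{-3})$ |
| Theorems 2.1, 2.2 | $k$-dimensional | $\widetilde O(\epsilon^{-4})$ | $\widetilde O(d\epsilon^{-2}+\delta^{-1}\epsilon^{-3})$ |
| Theorem 2.4 | $k$-dimensional | $\Omega(\epsilon^{-4})$ | $\Omega(\min\{d,\epsilon^{-2}\}\epsilon^{-2}+\delta^{-1}\epsilon^{-3})$ |

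Here $L_0=\Delta=H=1$ and $k$ is polylogarithmic. Each lower bound carries its stated hypotheses.

### 2.2 Proof Overview

We write a large empirical average as a telescoping sum of logarithmically many *levels*. A level averages $n$ functions, each with a symmetric distribution. Random signs make its gradient small in every direction where the individual gradients have little energy, simultaneously at all query points.

It therefore suffices to learn that level inside a subspace containing the directions of large energy. Online sampling builds such a subspace, of expected dimension $O(N/\max\{n,d\})$. Each function has only $\widetilde O(k)$ gradients that cannot be predicted from its earlier ones. The cost of a level is thus, up to logarithms,

$$
\underbrace{kN}_{\text{sketching requests}}+\underbrace{d\cdot\frac Nd}_{\text{building the subspace}}+\underbrace{kn\cdot\frac Nn}_{\text{learning within it}}=O(kN).
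$$

Directions discovered late are charged against the same bound on unpredictable gradients. For a smooth mean, a random embedding then replaces $d$ by $O(d_*)$.

## 3 Construction and Proof of the Gradient Simulator

### 3.1 Levels and uniform cancellation

**Key idea.** We bound the gradient of a level by its own empirical energy in each direction. This bound holds at every grid point, so later requests may depend on the retained labels in any way.

The telescoping is that of multilevel Monte Carlo [Gil08]. Let $n_*$ be the power of two in $[N,2N)$. Draw independent uniform labels $\xi_1,\dots,\xi_{n_*}$, and put $\bar f_n=n^{-1}\sum_{i\le n}f_{\xi_i}$. For $n=1,2,4,\dots,n_*/2$,

$$
\bar f_{2n}-\bar f_n=\frac1n\sum_{i=1}^n\psi_i,\qquad \psi_i=\tfrac12(f_{\xi_{n+i}}-f_{\xi_i}).
$$

Call $(\psi_1,\dots,\psi_n)$ a level of size $n$. Add a base level of size one containing $f_{\xi_1}$. There are $p=1+\log_2n_*$ levels, all of size at most $N$, and their averages sum to $\bar f_{n_*}$. Each $\psi_i$ is $2k$-dimensional and costs at most two queries to evaluate.

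Let $\mathcal G=(\rho/N)\mathbb Z^d\cap[-R,R]^d$, and set

$$
\bar L^2=1000pL_0^2,\qquad D=4\log\big(1000p\,2^{d/2}|\mathcal G|\big),\qquad s=\lceil C(k+\log N)\rceil.
$$

Then $d\le D\le Cd\Lambda$. Draw also a matrix $A\in\mathbb R^{s\times d}$ with independent uniform entries $\pm s^{-1/2}$.

**Lemma 3.1.** *With probability at least $0.996$, the following hold for every level, every $x\in\mathcal G$, every $u\in\mathbb R^d$, and every $v$ in the subspace of any $\psi_i$:*

$$
\sum_i\operatorname{Lip}(\psi_i)^2\le n\bar L^2,\qquad \tfrac12\|v\|\le\|Av\|\le2\|v\|, \tag{2}
$$

$$
\Big\langle u,\sum_i\nabla\psi_i^\rho(x)\Big\rangle^2\le\min\{n,D\}\sum_i\langle u,\nabla\psi_i^\rho(x)\rangle^2, \tag{3}
$$

$$
\|\nabla\bar f_{n_*}^\rho(x)-\nabla f^\rho(x)\|^2\le4000DL_0^2/N. \tag{4}
$$

*Proof.* Each part of (2) fails with probability at most $0.001$. For the first, use Markov's inequality on each level. For the second, use Theorem A.1(i) on fewer than $2N$ subspaces.

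Inequality (3) is trivial for the base level. On any other level, exchanging $\xi_i$ and $\xi_{n+i}$ negates $\psi_i$. Hence $(\psi_i)$ has the same law as $(\varepsilon_i\psi_i)$ for independent uniform signs $\varepsilon_i$.

Condition on the functions. Let $\Pi_x$ project $\mathbb R^n$ onto $\{(\langle u,\nabla\psi_i^\rho(x)\rangle)_i:u\in\mathbb R^d\}$, a space of dimension at most $d$. By Cauchy–Schwarz, the signed version of (3) holds with factor $\|\Pi_x\varepsilon\|^2\le n$. For an independent standard Gaussian $Z$,

$$
\mathbb E e^{\|\Pi_x\varepsilon\|^2/4}=\mathbb E e^{\langle\Pi_xZ,\varepsilon\rangle/\sqrt2}\le\mathbb E e^{\|\Pi_xZ\|^2/4}\le2^{d/2}.
$$

Thus $\max_{x\in\mathcal G}\|\Pi_x\varepsilon\|^2$ exceeds $D$ with probability at most $1/(1000p)$. This proves (3) on all levels, except with probability $0.001$. Jensen's inequality also bounds the expectation of this maximum by $D$.

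For (4), introduce $n_*$ further independent labels, for the analysis only. They define a level of size $n_*$. Jensen's inequality over these labels, followed by the preceding sign argument, gives

$$
\mathbb E\max_{x\in\mathcal G}\|\nabla\bar f_{n_*}^\rho(x)-\nabla f^\rho(x)\|^2\le\frac4{n_*^2}\mathbb E\max_{x\in\mathcal G}\Big\|\sum_i\nabla\psi_i^\rho(x)\Big\|^2\le\frac{4DL_0^2}{n_*}.
$$

Markov's inequality finishes the proof. ∎

### 3.2 Linear measurements of a nonsmooth sample

**Key idea.** Finite differences of a Lipschitz function need not be linear in the direction. They are nearly linear at a random point and a random scale.

Fix an integer $J$. To open a *probe* of $\psi$ at $x$, draw $j$ uniformly from $\{1,\dots,J\}$ and a standard Gaussian $Z$. Put

$$
h=\rho2^{-j/2},\qquad y=x+\sqrt{\rho^2-h^2}\,Z,\qquad G=\nabla\psi^h(y).
$$

The algorithm stores $(y,h)$ but does not know $G$. The vector $G$ lies in the subspace of $\psi$ and satisfies

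$$
\mathbb EG=\nabla\psi^\rho(x),\qquad \|G\|\le\operatorname{Lip}(\psi). \tag{5}
$$

To *measure* the probe along a unit vector $u$, at any later time, draw a fresh standard Gaussian $W$ and compute

$$
\frac{\psi(y+h(W+u))-\psi(y+hW)}h.
$$

**Lemma 3.2.** *Suppose a probe is measured at most $q$ times, along adaptively chosen unit vectors. The probability that some measurement differs from $\langle G,u\rangle$ by more than $\theta$ is at most $6q\operatorname{Lip}(\psi)/(\theta\sqrt J)$.*

This is a Gaussian form of Dorronsoro's quantitative differentiation principle [Dor85]. Appendix B gives a direct proof.

### 3.3 Records and subspace sampling

Set

$$
\tau=\bar L/N,\qquad \eta=7\bar L/\sqrt N,\qquad K=s\log_2(1+9N^4)\le Ck\Lambda^2.
$$

The simulator rounds each request to $\mathcal G$, coordinatewise toward zero. It passes the rounded point to all levels and returns the sum of their replies. Until the last step of the proof, $x_t$ denotes the rounded point.

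A level of size $n$ uses the threshold

$$
\lambda=n\max\{n,D\}K\bar L^2/N.
$$

It maintains a subspace $S$, initially zero, with a growing orthonormal basis. Each $\psi_i$ has a list of stored probes, called its *records*. The level keeps a measurement of every record along every basis vector of $S$. It answers a request as follows.

1. Draw $i$ uniformly from $\{1,\dots,n\}$ and open a probe $G$ of $\psi_i$ at $x_t$. Measure along the normalized rows of $A$ to obtain a sketch $a\approx AG$.
2. Let $G_j$ be the records of $\psi_i$, with sketches $a_j$, and put $\Gamma=\tau^2I+\sum_ja_ja_j^\top$. If $a^\top\Gamma^{-1}a\le1$, set $c_j=a_j^\top\Gamma^{-1}a$. Reply with the combination, with coefficients $c_j$, of the measured projections of the $G_j$ onto $S$.
3. Otherwise make $G$ a record. Measure its projection onto $S$ and reply with that projection. Then *promote* the record with probability $\pi=\min\{1,\|a\|^2/\lambda\}$. To promote it, measure all $d$ coordinates, obtaining $\widetilde G$, and add $\widetilde G$ to $S$. If the basis gains a vector, measure every record of the level along that vector.

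**The reference simulator.** The reference version conditions its initial draw on the event of Lemma 3.1. It also replaces any measurement with error greater than $\tau/\sqrt d$ by the exact inner product.

There are $pN$ probes. Each is measured at most $s+2d$ times, and $\operatorname{Lip}(\psi_i)\le\sqrt N\bar L$ by (2). Lemma 3.2 bounds the probability of any replacement by

$$
6pN^{5/2}(s+2d)\sqrt{d/J}.
$$

Choose $J=\operatorname{poly}(d,N)$ to make this at most $0.005$. The actual and reference runs then couple with probability at least $0.99$.

From now on we analyze the reference run, with its labels and matrix $A$ fixed. Every measured sketch, projection, and full vector has Euclidean error at most $\tau$. Let $P_t$ project onto $S$ at the start of request $t$.

**Lemma 3.3 (Records).** *Each $\psi_i$ has at most $K$ records. A probe answered in step 2 satisfies*

$$
\|c\|\le1,\qquad \Big\|G-\sum_jc_jG_j\Big\|\le\eta. \tag{6}
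$$

*In both steps 2 and 3, the reply is within $\eta$ of $P_tG$.*

*Proof.* We use the determinant potential familiar from linear bandits [APS11]. Each new record multiplies $\det\Gamma$ by $1+a^\top\Gamma^{-1}a>2$. There are at most $N$ records, and each sketch has norm at most $3\sqrt N\bar L$. Therefore $\Gamma\preceq\tau^2(1+9N^4)I_s$, which gives the bound $K$.

In step 2,

$$
a-\sum_jc_ja_j=\tau^2\Gamma^{-1}a,\qquad \|c\|^2+\tau^2\|\Gamma^{-1}a\|^2=a^\top\Gamma^{-1}a\le1.
$$

Thus $\|c\|\le1$, $\|c\|_1\le\sqrt N$, and the sketch residual is at most $\tau$. Including measurement errors gives $\|A(G-\sum_jc_jG_j)\|\le(2+\sqrt N)\tau$. All these probes lie in the subspace of $\psi_i$, so (2) gives $\|G-\sum_jc_jG_j\|\le6\sqrt N\tau$.

The stored projections add an error of at most $\sqrt N\tau$ to the reply, and $7\sqrt N\tau=\eta$. In step 3 the error is at most $\tau$. ∎

Promotion is a simple form of online row sampling; compare [CMP16]. It controls the energy of the records outside $S$. Define

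$$
\Theta_t=\sup_{\|u\|\le1,\;P_tu=0}\ \sum_{\text{records }G\text{ before }t}\langle u,G\rangle^2.
$$

**Lemma 3.4 (Promotion).** *The expected number of promotions is at most $10N/\max\{n,D\}$. For each $t$,*

$$
\mathbb E\Theta_t\le100\lambda\log(1+d)+\eta^2.
$$

*Proof.* By Lemma 3.3 and (2), the sum of all promotion probabilities is at most

$$
\frac K\lambda\sum_i(2\operatorname{Lip}(\psi_i)+\tau)^2\le\frac{10Kn\bar L^2}\lambda=\frac{10N}{\max\{n,D\}}.
$$

For the energy bound, imagine that $\widetilde G$ is generated for every record before its promotion coin is tossed, and is discarded if the coin fails. This leaves the law of the run unchanged. A record has $\|a\|>\tau$, so

$$
\|\widetilde G\|\le2(\|a\|+\tau)+\tau\le5\|a\|.
$$

If request $j$ creates a record with $\pi<1$, let $\iota$ indicate its promotion and put

$$
Y_j=\Big(1-\frac{2\iota}\pi\Big)\frac{\widetilde G\widetilde G^\top}{50\lambda}.
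$$

Otherwise put $Y_j=0$. In the first case, $z=\|\widetilde G\|^2/(50\lambda)\le\pi/2$. Since $1-e^{-2w}\ge w$ on $[0,1/2]$, averaging over the coin gives

$$
\mathbb E_\iota e^{(1-2\iota/\pi)z}=e^z\big[1-\pi(1-e^{-2z/\pi})\big]\le e^z(1-z)\le1.
$$

Hence $\mathbb E_\iota e^{Y_j}\preceq I$. Applying Theorem A.2 at each request yields $\mathbb E\operatorname{tr}\exp(\sum_{j<t}Y_j)\le d$.

A vector $u$ with $P_tu=0$ is orthogonal to every $\widetilde G$ promoted so far, including all those with $\pi=1$. For such $u$ with $\|u\|\le1$,

$$
\sum_{\text{records before }t}\langle u,\widetilde G\rangle^2=50\lambda\,u^\top\Big(\sum_{j<t}Y_j\Big)u\le50\lambda\log\Big(1+\operatorname{tr}\exp\sum_{j<t}Y_j\Big).
$$

Finally, $\langle u,G\rangle^2\le2\langle u,\widetilde G\rangle^2+2\tau^2$ and $2N\tau^2\le\eta^2$. Take the supremum over $u$ and apply Jensen's inequality. ∎

### 3.4 Bias and query complexity

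**Key idea.** A large probability of creating a record can cause bias at one request. The total number of records is bounded, so this can happen only rarely.

*Proof of Theorem 2.3.* Fix a level, and let $\gamma_t=n^{-1}\sum_i\nabla\psi_i^\rho(x_t)$. By (5) and Lemma 3.3, the conditional mean of its reply is within $\eta$ of $P_t\gamma_t$. We bound the omitted part $(I-P_t)\gamma_t$.

For the probe $G$ opened at request $t$, put

$$
\nu_t=\mathbb E_t\big[\|G\|^2\,\mathbf 1\{G\text{ becomes a record}\}\big].
$$

Lemma 3.3 and (2) give

$$
\sum_t\mathbb E\nu_t\le K\sum_i\operatorname{Lip}(\psi_i)^2\le Kn\bar L^2. \tag{7}
$$

Take $\|u\|\le1$ with $P_tu=0$. If a probe of $\psi_i$ does not become a record, (6) implies

$$
\langle u,G\rangle^2\le2\sum_{\text{records }G_j\text{ of }\psi_i}\langle u,G_j\rangle^2+2\eta^2.
$$

Apply Jensen's inequality in (5), and separate the probes that become records. This gives

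$$
\sum_i\langle u,\nabla\psi_i^\rho(x_t)\rangle^2\le\sum_i\mathbb E_t[\langle u,G\rangle^2\mid i]\le2\Theta_t+2n\eta^2+n\nu_t.
$$

Inequality (3) holds for all grid points and directions. Therefore

$$
\|(I-P_t)\gamma_t\|^2\le\frac{\min\{n,D\}}{n^2}\big(2\Theta_t+2n\eta^2+n\nu_t\big).
$$

Average over $t$, and use (7), Lemma 3.4, and the definition of $\lambda$:

$$
\frac1N\sum_t\mathbb E\|(I-P_t)\gamma_t\|^2\le\big(200\log(1+d)+1\big)\frac{DK\bar L^2}N+4\eta^2\le C\Lambda^5\frac{kdL_0^2}N. \tag{8}
$$

Across the $p\le C\Lambda$ levels, the vectors $\gamma_t$ sum to $\nabla\bar f_{n_*}^\rho(x_t)$. Summing their errors multiplies (8) by at most $p^2$. Inequality (4) bounds the remaining sampling error. Since $\nabla f^\rho$ is $(L_0/\rho)$-Lipschitz, rounding changes the target by at most $L_0\sqrt d/N$. These estimates prove the bias bound.

Each level's reply has conditional second moment at most $2\bar L^2+2\eta^2\le100\bar L^2$. Hence $\mathbb E_t\|\widehat g_t\|^2\le100p^2\bar L^2\le C\Lambda^3L_0^2$.

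It remains to count measurements. A level spends $sN$ on sketches. Each promotion costs $d$ and creates at most one basis vector. Over the whole run, at most $Kn$ records are measured along that vector. The expected count is therefore at most

$$
sN+(d+Kn)\frac{10N}{\max\{n,D\}}\le CKN.
$$

A measurement uses at most four queries. Summing over levels gives $C\Lambda^3kN$. ∎

## 4 Smooth and Goldstein Consequences

Fix $\kappa=10^{-3}$. Both algorithms make $N=Mb$ requests in $M$ consecutive batches of size $b$. We choose $b$ so that $\mathsf V/\sqrt b\le\kappa\epsilon$ and $\mathsf B\le\kappa\epsilon$. Orthogonality of martingale differences then gives, in the reference run,

$$
\frac1M\sum_{\text{batches}}\mathbb E\Big\|\frac1b\sum_{t\in\text{batch}}\big(\widehat g_t-\nabla f^\rho(x_t)\big)\Big\|\le2\kappa\epsilon. \tag{9}
$$

In working dimension $m$, it suffices to take

$$
b=\big\lceil C_b\Lambda_0^7\sigma^2(1+km/M)\big\rceil,\qquad \Lambda_0=\log(2+m\sigma M).
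$$

Indeed, $R/\rho$ will be polynomial in $m,\sigma,M$, so $\Lambda\le C(\Lambda_0+\log C_b)$, and a large universal $C_b$ works. The expected cost is at most

$$
Ck\sigma^2(km+M)\Lambda_0^{10}. \tag{10}
$$

We stop at ten times this bound, which adds at most $0.1$ to the failure probability.

### 4.1 Smooth stationarity

**Key idea.** All population gradients lie in one ellipsoid whose squared semiaxes sum to at most $kL_0^2$. A random embedding of dimension $O(k\sigma^2)$ therefore detects every large gradient.

Embeddings were used in a related way in [WHZ+16, ABG+23]. Here the samples are nonsmooth, and the embedded mean need not be $O(H)$-smooth. An approximate Taylor bound is enough.

**Lemma 4.1.** *Let $m$ be a multiple of $16$ with $\max\{k,C\}\le m<d$. Let $\Phi\in\mathbb R^{d\times m}$ have independent $N(0,1/m)$ entries. Put $F=f\circ\Phi$ and $\zeta=500L_0\sqrt{k/m}$. With probability at least $0.97$, we have $\mathbb E_\xi\operatorname{Lip}(f_\xi\circ\Phi)^2\le500L_0^2$ and, for all $y,w\in\mathbb R^m$,*

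$$
\|\nabla f(\Phi y)\|\le2\|\nabla F(y)\|+3\zeta, \tag{11}
$$

$$
|F(y+w)-F(y)-\langle\nabla F(y),w\rangle|\le2H\|w\|^2+2\zeta\|w\|, \tag{12}
$$

$$
\|\nabla F(y+w)-\nabla F(y)\|\le12H\|w\|+8\zeta. \tag{13}
$$

*Proof.* Let $\Sigma=\mathbb E_\xi[\operatorname{Lip}(f_\xi)^2P_{V_\xi}]$, where $P_{V_\xi}$ projects onto $V_\xi$. Then $\operatorname{tr}\Sigma\le kL_0^2$, and Cauchy–Schwarz gives

$$
|f(x+v)-f(x)|\le\|\Sigma^{1/2}v\|,\qquad |\langle\nabla f(x),v\rangle|\le\|\Sigma^{1/2}v\|. \tag{14}
$$

Let $P$ project onto the top $m/16$ eigenvectors of $\Sigma$, and put $Q=I-P$. The trace bound gives $\|\Sigma^{1/2}Q\|\le4L_0\sqrt{k/m}$. By Theorem A.1(iii),

$$
\mathbb E\|\Sigma^{1/2}Q\Phi\|\le5L_0\sqrt{k/m},\qquad \mathbb E\|P_{V_\xi}\Phi\|^2\le5.
$$

Markov's inequality gives the moment bound and $\|\Sigma^{1/2}Q\Phi\|\le\zeta$, each with probability at least $0.99$. By Theorem A.1(ii), with probability at least $0.99$ the singular values of $\Phi^\top$ on the range of $P$ lie in $[1/2,3/2]$. Assume all three events.

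For $g=\nabla f(\Phi y)$, inequality (14) gives $\|Qg\|\le\zeta$ and $\|\Phi^\top Qg\|\le\zeta$. Also $\|Pg\|\le2\|\Phi^\top Pg\|\le2(\|\nabla F(y)\|+\zeta)$. This proves (11).

For (12), apply smoothness of $f$ along $P\Phi w$, whose norm is at most $3\|w\|/2$. By (14), restoring $Q\Phi w$ changes the value and the linear term by at most $\zeta\|w\|$ each.

Let $\mathcal R(y,w)$ be the signed remainder in (12). Then

$$
\langle\nabla F(y+w)-\nabla F(y),w'\rangle=\mathcal R(y,w+w')-\mathcal R(y,w)-\mathcal R(y+w,w').
$$

Apply (12) to each term and maximize over $\|w'\|=\|w\|$ to obtain (13). ∎

*Proof of Theorem 2.1.* Choose $m=O(k\sigma^2)$ so that $\zeta\le\kappa\epsilon$. If this makes $m\ge d$, use $m=d$, $\Phi=I$, and $\zeta=0$ instead. In either case $m\le Cd_*$. Assume the conclusions of Lemma 4.1. The functions $f_\xi\circ\Phi$ are $k$-dimensional, and $F$ has gap at most $\Delta$.

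Run the simulator on this family, with Lipschitz moment $500L_0^2$ and

$$
\ell=\kappa\epsilon/H,\qquad M=\lceil T/\kappa^2\rceil,\qquad \rho=\ell/\sqrt m,\qquad R=M\ell.
$$

Start at $y_1=0$. In batch $j$, average $b$ replies at $y_j$ to obtain $\bar g_j$, and set $y_{j+1}=y_j-\ell\bar g_j/\|\bar g_j\|$. Use any unit direction if $\bar g_j=0$.

Put $e_j=\|\bar g_j-\nabla F(y_j)\|$. By (13), $\|\nabla F^\rho-\nabla F\|\le12H\rho\sqrt m+8\zeta\le20\kappa\epsilon$. Together with (9), this gives $M^{-1}\sum_j\mathbb Ee_j\le22\kappa\epsilon$. By (12),

$$
F(y_{j+1})\le F(y_j)-\ell\|\nabla F(y_j)\|+2\ell e_j+2H\ell^2+2\zeta\ell.
$$

Summing and using $\Delta/(M\ell)\le\kappa\epsilon$ yields $M^{-1}\sum_j\mathbb E\|\nabla F(y_j)\|\le49\kappa\epsilon$.

Output $\widehat x=\Phi y_j$ for a uniform $j\le M$. By (11), $\mathbb E\|\nabla f(\widehat x)\|\le101\kappa\epsilon$. Markov's inequality, the embedding, the coupling, and truncation together contribute failure probability at most $0.101+0.03+0.01+0.1<1/3$. The cost is (10). ∎

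**Remark 4.2 (Distant outputs are necessary).** The output can have norm growing with $d$. This cannot be avoided in a dimension-free bound, even for one noiseless sample. Suppose $\sigma\ge2$ and $T\ge4$. Take $f(x)=\phi(\langle v,x\rangle)$ with $v$ uniform on the sphere. Let $\phi'=-2\epsilon$ up to $\Delta/(4\epsilon)$, after which it rises with slope $H$ to zero and stays there.

The ball $B(0,\Delta/\epsilon)$ contains a stationary point. However, an $\epsilon$-stationary output of norm at most $r\Delta/\epsilon$ has correlation at least $1/(4r)$ with $v$. Each query is one linear measurement of $v$, and $n$ adaptive measurements capture expected squared norm at most $n/d$ [XY26, Section 5.2]. Counting the output as one more measurement, success with $n$ queries forces $n+1\ge d/(24r^2)$.

### 4.2 Goldstein stationarity

*Proof of Theorem 2.2.* We follow the online-to-nonconvex conversion of [CMO23], applied to a smoothed objective as in [KS24], and track the bias. Work in dimension $m=d$ with

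$$
\rho=\frac{\kappa\delta}{\sigma\sqrt d},\qquad M=\lceil T_G/\kappa\rceil,\qquad \ell=\frac\delta{2b},\qquad R=M\delta.
$$

The gap of $f^\rho$ is at most $\Delta+L_0\rho\sqrt d\le2\Delta$. Also $\mathbb P(\rho\|Z\|>\delta/2)\le2\kappa/\sigma$. Hence $\nabla f^\rho(x)=\mathbb E\nabla f(x+\rho Z)$ is within $4\kappa\epsilon$ of the closed convex hull of the Clarke subgradients on $B(x,\delta/2)$.

Start at $w_0=0$, and reset the increment $v_t$ to zero at the start of each batch. With independent uniform $\theta_t\in[0,1]$, request $x_t=w_{t-1}+\theta_tv_t$ and update

$$
w_t=w_{t-1}+v_t,\qquad v_{t+1}=\operatorname{Proj}_{B(0,\ell)}\Big(v_t-\frac{\ell}{\mathsf V\sqrt b}\,\widehat g_t\Big).
$$

On each batch, Theorem A.4 gives

$$
\mathbb E\sum_t\langle\widehat g_t,v_t\rangle\le-\ell\,\mathbb E\Big\|\sum_t\widehat g_t\Big\|+\ell\mathsf V\sqrt b.
$$

Averaging over $\theta_t$ shows that $\mathbb E[f^\rho(w_t)-f^\rho(w_{t-1})]=\mathbb E\langle\nabla f^\rho(x_t),v_t\rangle$. Summing over all requests gives

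$$
-2\Delta\le\sum_{t=1}^N\mathbb E\langle\widehat g_t,v_t\rangle+\ell N\mathsf B.
$$

Combine the last two displays and divide by $\ell N=M\delta/2$. For a uniformly chosen batch,

$$
\mathbb E\Big\|\frac1b\sum_t\widehat g_t\Big\|\le\frac{4\Delta}{M\delta}+2\kappa\epsilon\le6\kappa\epsilon.
$$

Output the starting point $\widehat x$ of that batch. All of its requests lie in $B(\widehat x,\delta/2)$. Inequality (9) and the smoothing estimate give $\mathbb Eg_\delta(\widehat x)\le12\kappa\epsilon$. The total failure probability is below $1/3$, and the cost is (10). ∎

## 5 Lower Bounds

We construct normalized families with smoothness at most $C$, gap at most $CT_0$, and Lipschitz moment at most $C\sigma_0^2$. The normalized tolerance is $1/16$.

Replace each sample by $16\epsilon a\,f_\xi(\cdot/a)$, where $a=16C\epsilon/H$. The mean becomes $H$-smooth, and tolerance $1/16$ becomes $\epsilon$. The budgets (1) hold for $\sigma_0=c\sigma\ge1$ and a power of two $T_0\in[cT,2cT]$, when $c$ is small enough. It therefore suffices to treat the normalized families.

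The Goldstein statements follow as in [XY26]. For smooth $f$, we have $\|\nabla f(x)\|\le g_\delta(x)+H\delta$. Apply the smooth bounds with $H=\epsilon/\delta$ and tolerance $2\epsilon$.

Both constructions use the Gaussian posterior argument of [ZWZ+26, Lemmas 6.1 and 6.2], in the following form.

**Lemma 5.1.** *Let $v,e_1,e_2,\dots$ be independent $N(0,I_m/m)$ vectors, and put $z_j=v+\sigma_0e_j$. Suppose $\widehat v$ is computed from independent auxiliary data and at most $m\sigma_0^2$ adaptive linear measurements of individual $z_j$. Then $\mathbb P(\|\widehat v-v\|\le1/8)\le e^{-m}$.*

*Proof.* Orthonormalize the successive directions used on each label, and discard redundant ones. Given $v$ and the past, the observation along the next unit direction $u_i$ is $N(\langle v,u_i\rangle,\sigma_0^2/m)$. The posterior is therefore Gaussian with precision $m(I+\sigma_0^{-2}\sum_iu_iu_i^\top)$.

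This matrix has trace at most $2m^2$, so its determinant is at most $(2m)^m$. The posterior density is thus at most $(m/\pi)^{m/2}$. A ball of radius $1/8$ has volume at most $(\pi e/(32m))^{m/2}$. The product is $(e/32)^{m/2}\le e^{-m}$. ∎

Throughout this section and Appendix C, put $h(y)=\sqrt{1+\|y\|^2}$.

### 5.1 The cost of one gradient

*Proof of Theorem 2.4(a).* Use only $m=\min\{d,k\lceil\sigma_0^2\rceil\}\ge cd_*$ coordinates. Split them into $k$ groups of size at most $\lceil\sigma_0^2\rceil$. For $\varepsilon\in\{\pm1\}^m$, let $U_\varepsilon x\in\mathbb R^k$ list the sums of $\varepsilon_ix_i$ over the groups.

Then $\|U_\varepsilon\|^2\le2\sigma_0^2$ and $\mathbb E_\varepsilon U_\varepsilon^\top U_\varepsilon=I$. Khintchine's inequality in each group, followed by Jensen's inequality, gives $\mathbb E_\varepsilon\|U_\varepsilon x\|\ge\|x\|/2$. Hence $r(x)=\mathbb E_\varepsilon h(U_\varepsilon x)$ satisfies

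$$
r(0)=1,\qquad r(x)\ge\|x\|/2,\qquad 0\preceq\nabla^2r(x)\preceq I_m=\nabla^2r(0).
$$

Take $2n$ labels, where $n$ is a large multiple of $2^m$. The first $n$ list the public functions $24h(U_\varepsilon x)$ equally often. The others are $-2\langle z_j,x\rangle$, with $z_j$ as in Lemma 5.1. Every sample is $k$-dimensional. Writing $\bar z=n^{-1}\sum_jz_j$, the mean is

$$
f(x)=12r(x)-\langle\bar z,x\rangle.
$$

For large $n$, Markov's inequality shows that with probability at least $0.9$,

$$
\|v\|\le5,\qquad \frac1n\sum_j\|z_j\|^2\le50\sigma_0^2,\qquad \|\bar z-v\|\le\frac1{16}.
$$

On this event $f\ge0$, $f(0)=12$, and all normalized budgets hold. A $1/16$-stationary output then satisfies $\|12\nabla r(\widehat x)-v\|\le1/8$.

A correct algorithm would achieve this with probability at least $0.6>e^{-m}$. Each query gives at most one linear measurement, so Lemma 5.1 forces more than $m\sigma_0^2$ queries. ∎

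### 5.2 The cost of successive stages

**Key idea.** We fit $T_0$ sequential estimation problems into $k$ coordinates by using a hidden binary counter. Moving from a left subtree to its right sibling always lowers the objective, so the selection term cannot cancel the slope that drives the counter.

Gates and recursive selection of inner blocks come from the gap amplification of [XY26]. The sign property above lets us use logarithmically many levels without losing a constant factor at each one. Recursive instances in fixed dimension also appear in recent first-order lower bounds [GD26, FD26].

Write $T_0=2^p$, $m=\lceil k/2\rceil$, and $m'=\lfloor k/(2p)\rfloor$. The variables are $x\in\mathbb R^m$ and $y_1,\dots,y_p\in\mathbb R^{m'}$. They use at most $k$ coordinates, so every sample will be $k$-dimensional.

Take a complete binary tree with leaves $1,\dots,T_0$ in left-to-right order. Give the index $t$ to the lowest common ancestor of leaves $t$ and $t+1$. This numbers the internal nodes by $1,\dots,T_0-1$. Draw the following data independently:

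- At internal node $t$, draw a uniform unit vector $u_t\in\mathbb R^{m'}$. If the node has height $\ell$, put $q_t=2\langle u_t,y_\ell\rangle-h(y_\ell)$.
- At leaf $t$, draw $v_t$ and $z_{t,j}=v_t+\sigma_0e_{t,j}$ as in Lemma 5.1, for $j\le n=\lceil(64\sigma_0)^2\rceil$.

Fix a smooth nondecreasing function $\vartheta$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. With $r_\ell=1+2^\ell\ell^{-3/2}$, define

$$
\mu_\ell(q)=\vartheta(q/r_\ell-1),\qquad a_\ell(q)=8\int_{-\infty}^q\vartheta(w)\vartheta(2r_\ell+1-w)\,dw,
$$

$$
b(q)=2\int_{-\infty}^q\vartheta(w+3)\vartheta(2-w)\,dw,\qquad \beta(x)=\frac{x}{\|x\|}\int_0^{\|x\|}\vartheta(5-w)\,dw,
$$

where $\beta(0)=0$. Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to one on $B(0,1/16)$ and zero outside $B(0,1/8)$. The gate of leaf $t$ is $\chi_t(x)=\chi(4\nabla h(x)-v_t)$.

For a large universal $\alpha$, put $E_0=8\alpha$ and $E_\ell=2E_{\ell-1}+24r_\ell$. Given vectors $z=(z_t)$, assign to leaf $t$ the function

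$$
W=\alpha\big(4+\tfrac14\langle z_t,\beta(x)\rangle\big).
$$

To an internal node $t$ of height $\ell$, assign

$$
W=a_\ell(q_t)+(1-\mu_\ell(q_t))W_{\rm left}+\mu_\ell(q_t)(E_{\ell-1}+W_{\rm right}). \tag{15}
$$

Finally, set

$$
F_z=\alpha h(x)+\sum_{\ell=1}^ph(y_\ell)-W_{\rm root}-\sum_{t<T_0}\chi_t(x)b(q_t). \tag{16}
$$

Sample $j$ is $F_z$ with $z_t=z_{t,j}$. Since (16) is affine in $z$, the mean is $f=F_{\bar z}$, where $\bar z_t=n^{-1}\sum_jz_{t,j}$.

Let $\mathcal E$ be the event that, for all $j$ and $t\ne t'$,

$$
\|v_t\|\le2,\qquad \|e_{t,j}\|\le2,\qquad \|\bar z_t-v_t\|\le\tfrac1{32},\qquad \|v_t-v_{t'}\|>\tfrac14.
$$

Each condition fails with probability at most $e^{-m/2}$. For the first three, use Theorem A.1(iv). For the last, the density and volume calculation of Lemma 5.1 gives $(e/16)^{m/2}$. Therefore

$$
\mathbb P(\mathcal E^c)\le\big(T_0(n+2)+T_0^2\big)e^{-m/2}. \tag{17}
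$$

**Lemma 5.2.** *On $\mathcal E$, the mean has smoothness at most $C$ and gap at most $CT_0$. Every sample is $C(\sigma_0+p^2)$-Lipschitz. Moreover,*

$$
\|\nabla f(x,y)\|\le\tfrac1{16}\quad\Longrightarrow\quad\|4\nabla h(x)-v_{T_0}\|\le\tfrac1{16}.
$$

Appendix C proves the lemma.

*Proof of Theorem 2.4(b).* The hypothesis on $\sigma$ gives $p^2\le\sigma_0$, so the normalized budgets hold on $\mathcal E$. Put $n_0=\lfloor m\sigma_0^2\rfloor$, and consider an algorithm with fewer than $T_0n_0$ queries. Regard its output as one more position, and divide all positions into phases of length $n_0$.

We use a scheduled shadow run, as in [ZWZ+26]. In phase $t$, answer with (16) after replacing $a_\ell(q_i)$, $\mu_\ell(q_i)$, and $\chi_i$ by zero for all $i\ge t$.

A leaf $i>t$ lies in the right subtree of node $i-1\ge t$, so it has zero weight in this answer. The answer therefore depends only on data with indices below $t$ and on one linear measurement $\langle z_{t,j},\beta(x)\rangle$.

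Call a position in phase $t$ *exceptional* if, for some $i\ge t$, either $q_i>0$ or $\|4\nabla h(x)-v_i\|\le1/8$. In the shadow run, the position is independent of $u_i$. Since $q_i>0$ requires $\langle u_i,y_\ell\rangle>\|y_\ell\|/2$, the first event has probability at most $e^{-m'/8}$. The position depends on the data of leaf $i$ through at most $n_0$ linear measurements. Lemma 5.1 thus bounds the probability of the second event by $e^{-m}$.

The probability of any exceptional position is at most $2T_0^2n_0e^{-m'/8}$. The hypothesis on $k$ makes $m'$ an arbitrarily large constant multiple of $\log(k\sigma T)$, or larger. Hence this probability and (17) are each at most $0.1$.

Without an exceptional position, the shadow and true runs coincide. On $\mathcal E$, Lemma 5.2 then shows that the output fails. Thus the probability of $\mathcal E$ together with success is at most $0.1$, whereas a correct algorithm would make it at least $0.6$. The query budget must be at least $T_0n_0\ge ckT\sigma^2$. ∎

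## 6 Open Problems

**Dependence on the sample dimension.** Our bounds on the first term differ by a factor $k^2$. Under the hypotheses of Theorem 2.4(b), they determine $\mathcal C_k$ up to logarithms when $k$ is polylogarithmic or $T\ge kd_*$. The intermediate range remains open. We also have no matching bound on the second term for constant $k$ and $T\gg d_*$.

**Dimension-free Goldstein stationarity.** The embedding stretches distances, so it does not preserve a Goldstein neighborhood. Can $d$ be replaced by $d_*$ in Theorem 2.2?

**Precision and memory.** The simulator keeps its labels for the whole run. Its steps can be as small as $\rho2^{-J/2}$ with $J=\operatorname{poly}(d,N)$, which the exact-value model permits. Do the additive rates survive inverse-polynomial evaluation error, or a requirement to discard each label before opening the next?

## Appendix A. External Tools

**Theorem A.1 (Random matrices and concentration; [Ver12], [HMT11, Section 10]).**

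*(i) Let $A$ have $s$ rows and independent uniform entries $\pm s^{-1/2}$. Fix a subspace of dimension at most $r$, where $r\ge1$. If $s\ge C(r+\log(1/\theta))$, then with probability at least $1-\theta$, all $v$ in that subspace satisfy $\|v\|/2\le\|Av\|\le2\|v\|$.*

*(ii) For $r\le m$, all singular values of a standard Gaussian $m\times r$ matrix are within $\sqrt r+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$.*

*(iii) If $\Phi$ has $m$ columns and independent $N(0,1/m)$ entries, then every fixed $B$ satisfies $\mathbb E\|B\Phi\|\le\|B\|+\|B\|_F/\sqrt m$. By the Gaussian Poincaré inequality, $\operatorname{Var}\|B\Phi\|\le\|B\|^2/m$.*

*(iv) An $N(0,I_m/m)$ vector has norm greater than $2$ with probability at most $e^{-m/2}$. A uniform unit vector in $\mathbb R^m$ has inner product greater than $1/2$ with a fixed unit vector with probability at most $e^{-m/8}$.*

**Theorem A.2 (Consequence of Lieb's theorem; [Tro12, Corollary 3.3]).** *For a fixed symmetric matrix $X$ and a random symmetric matrix $Y$,*
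$$
\mathbb E\operatorname{tr}e^{X+Y}\le\operatorname{tr}\exp(X+\log\mathbb Ee^Y).
$$
*In particular, the left side is at most $\operatorname{tr}e^X$ when $\mathbb Ee^Y\preceq I$.*

**Theorem A.3 (Hermite expansion; [OD14, Chapter 11]).** *Let $\varphi$ be Lipschitz, and let $w_n$ be the squared Gaussian $L^2$ norm of its Hermite component of degree $n$. For $0\le\theta<1$, put $U_\theta\varphi(z)=\mathbb E\varphi(\sqrt{1-\theta}\,z+\sqrt\theta\,W)$, with $W$ standard Gaussian. Then*
$$
\mathbb E(U_\theta\varphi(Z))^2=\sum_{n\ge0}(1-\theta)^nw_n,\qquad \mathbb E\|U_\theta\nabla\varphi(Z)\|^2=\sum_{n\ge1}n(1-\theta)^{n-1}w_n.
$$

**Theorem A.4 (Online gradient descent; [Zin03]).** *Let $v_1=0$ and $v_{t+1}=\operatorname{Proj}_{B(0,\ell)}(v_t-\gamma g_t)$, where $\gamma>0$. For every finite sequence $(g_t)$,*
$$
\sum_t\langle g_t,v_t\rangle\le-\ell\Big\|\sum_tg_t\Big\|+\frac{\ell^2}{2\gamma}+\frac\gamma2\sum_t\|g_t\|^2.
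$$

## Appendix B. Accuracy of a Probe

*Proof of Lemma 3.2.* Given $(y,h)$, define

$$
r(w)=\frac{\psi(y+hw)-\psi^h(y)}h-\langle G,w\rangle,\qquad \omega^2=\mathbb E_Wr(W)^2.
$$

Gaussian integration by parts gives $hG=\mathbb E_W[W\psi(y+hW)]$. Hence

$$
h^2\omega^2=\mathbb E_W\psi(y+hW)^2-\psi^h(y)^2-h^2\|G\|^2.
$$

Apply Theorem A.3 to $\varphi(z)=\psi(x+\rho z)$ with $\theta=2^{-j}$, so that $h^2=\rho^2\theta$. We obtain

$$
\rho^2\theta\,\mathbb E[\omega^2\mid j]=\sum_nw_n\big[1-(1-\theta)^n-n\theta(1-\theta)^{n-1}\big].
$$

The bracket is the probability that a binomial variable with parameters $(n,\theta)$ is at least two. It is therefore at most $\min\{1,n^2\theta^2\}$. Also,

$$
\sum_{j\ge1}\min\{2^j,n^22^{-j}\}\le4n,\qquad \sum_nnw_n=\mathbb E\|\nabla\varphi(Z)\|^2\le\rho^2\operatorname{Lip}(\psi)^2.
$$

Averaging over $j$ gives $\mathbb E\omega^2\le4\operatorname{Lip}(\psi)^2/J$.

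A measurement along $u$ has error $r(W+u)-r(W)$. Condition on everything that precedes the fresh draw of $W$. The density of $W+u$ relative to $W$ has second moment $e^{\|u\|^2}=e$. By Cauchy–Schwarz, the expected absolute error is at most $(1+\sqrt e)\omega\le3\omega$.

Apply Markov's inequality to each of the at most $q$ measurements, take a union bound, and use $\mathbb E\omega\le2\operatorname{Lip}(\psi)/\sqrt J$. ∎

## Appendix C. Global Geometry of the Binary Counter

*Proof of Lemma 5.2.* Work on $\mathcal E$. Then $\|\bar z_t\|\le3$, and the gates $\chi_t$ have disjoint supports.

The map $\beta$ is the identity on $B(0,4)$ and satisfies $\|\beta\|\le5$, $\|D\beta\|\le1$, and $\|D^2\beta\|\le C$. The first two derivatives of each $\chi_t$ are bounded by universal constants. The scalar profiles are nondecreasing, with

$$
0\le a_\ell\le24r_\ell,\quad a_\ell'=8\ \text{on }[1,2r_\ell],\qquad 0\le b\le10,\quad b'\le2,\quad b'=2\ \text{on }[-2,1].
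$$

At a node of height $\ell$,

$$
1\le\|\nabla q_t\|\le3,\qquad \|\nabla^2q_t\|\le1/h(y_\ell),\qquad q_t\le h(y_\ell). \tag{18}
$$

**Gap.** For $z=\bar z$, induction in (15) gives $0\le W\le E_\ell$ at height $\ell$. Since $\sum_\ell r_\ell2^{-\ell}<\infty$, we have $E_\ell\le C2^\ell$. Hence $f(0)\le\alpha+p$ and $\inf f\ge-E_p-10$, which proves the gap bound. The same induction gives the sign property

$$
0\le E_{\ell-1}+W_{\rm right}-W_{\rm left}\le2E_{\ell-1}. \tag{19}
$$

**Derivatives of the mean.** Let $G_\ell$ and $H_\ell$ be the suprema of $\|\nabla W\|$ and $\|\nabla^2W\|$ over all points and all nodes of height $\ell$. Both are $O(1)$ at the leaves.

The children of a node do not depend on $y_\ell$. In the children's variables, the gradient of (15) is a convex combination of their gradients. In $y_\ell$, it has norm at most $C(1+E_{\ell-1}/r_\ell)\le C\ell^{3/2}$. Thus $G_\ell^2\le G_{\ell-1}^2+C\ell^3$, and $G_\ell\le C(1+\ell)^2$.

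The derivatives of $\mu_\ell$ vanish unless $q_t\ge r_\ell$, where (18) gives $\|\nabla^2q_t\|\le1/r_\ell$. The $y_\ell y_\ell$ block of the Hessian therefore has norm at most $C(1+E_{\ell-1}/r_\ell^2)\le C$. The block in the children's variables has norm at most $H_{\ell-1}$, and the mixed block has norm at most $CG_{\ell-1}/r_\ell$. Consequently,

$$
H_\ell\le\max\{C,H_{\ell-1}\}+C\ell^{7/2}2^{-\ell}.
$$

The increments are summable, so $H_p\le C$. The gate sum has bounded first and second derivatives because its supports are disjoint. It follows that $f$ is $C$-smooth and $Cp^2$-Lipschitz.

**Sample Lipschitz constants.** Sample $j$ differs from $f$ by

$$
-\frac\alpha4\sum_t\omega_t(y)\langle z_{t,j}-\bar z_t,\beta(x)\rangle,
$$

where $\omega_t$ is the product of the selection weights along the path to leaf $t$. These weights are nonnegative and sum to one. They satisfy $\sum_t\|\nabla_{y_\ell}\omega_t\|\le C/r_\ell$. Since $\|z_{t,j}-\bar z_t\|\le3\sigma_0$ and $\sum_\ell r_\ell^{-2}<\infty$, the difference is $C\sigma_0$-Lipschitz.

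**A stationary point selects one leaf.** Suppose $\|\nabla f\|\le1/16$, and descend from the root. Assume that the ancestors of a node $t$ of height $\ell$ give it weight one. The other nodes at that height then have weight zero. By (19), the term $-W_{\rm root}$ contributes $-c_t\nabla q_t$ to $\nabla_{y_\ell}f$, where $c_t\ge a_\ell'(q_t)\ge0$.

The term $h(y_\ell)$ contributes norm at most one, and the gates contribute norm at most six. If $q_t\in[1,2r_\ell]$, the gradient would have norm at least $8-1-6=1$. Therefore either $q_t<1$ and the left child has weight one, or $q_t>2r_\ell$ and the right child has weight one. The descent ends at a leaf $i$.

**The selected leaf opens its gate.** The gates contribute at most a universal constant, independent of $\alpha$, to $\nabla_xf$. Choosing $\alpha$ large enough gives

$$
\big\|\nabla h(x)-\tfrac14D\beta(x)^\top\bar z_i\big\|\le\tfrac1{128}.
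$$

For $\|x\|\ge4$, the left side is at least $4/\sqrt{17}-3/4>1/128$. Thus $\|x\|<4$ and $D\beta(x)=I$. It follows that

$$
\|4\nabla h(x)-v_i\|\le\tfrac1{32}+\|\bar z_i-v_i\|\le\tfrac1{16}. \tag{20}
$$

In particular, $\chi_i(x)=1$ and every other gate vanishes.

**The selected leaf is the last one.** Suppose $i<T_0$. Leaf $i$ lies in the left subtree of node $i$, so $q_i<1$. Let $y$ be the variable at the height of that node. The gradient of $f$ in $y$ is

$$
\nabla h(y)-c'\nabla q_i,\qquad c'=c_i+b'(q_i)\ge0.
$$

If $q_i\ge-2$, then $c'\ge2$, and this gradient has norm at least one. If $q_i<-2$, then $\|y\|>1/3$, since $q_i\ge-1-3\|y\|$. In that case,

$$
\langle\nabla h(y)-c'\nabla q_i,\,y\rangle=\frac{\|y\|^2}{h(y)}+c'\Big(-q_i-\frac1{h(y)}\Big)\ge\frac{\|y\|^2}{h(y)},
$$

so the gradient has norm at least $1/\sqrt{10}$. Both cases contradict $\|\nabla f\|\le1/16$. Hence $i=T_0$, and (20) is the required conclusion. ∎
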